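# The Rate–Regret Function of Online Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online federated learning (OFL), $K$ clients and a server learn a sequence of global models from streaming data. Kwon, Park and Hong bound the per-client regret of several OFL methods by $\sigma R\sqrt{\alpha T}$, and tune their method to make $\alpha$ small at a given uplink cost. We ask for the smallest $\alpha$ that *any* protocol can guarantee when the data may react to earlier transmissions. In high dimension and over long horizons, a constant $\alpha>1$ is attainable for networks of every size if and only if the clients together may send at least
$$\ln\frac{\alpha}{\alpha-1}+\frac1{2\alpha}+\frac1{2(\alpha-1)}$$
nats per model coordinate per time step. A single client needs exactly $\ln\frac{\alpha+1}{\alpha-1}$. For every intermediate $K$, we give a closed-form achievable constant whose excess over $1$ is within a factor $10$ of optimal. Our clients keep no state between time steps, while our lower bounds allow unlimited memory and interaction.

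**Index Terms.** Online learning, federated learning, minimax regret, quantization, CEO problem.

## 1 Introduction

Federated learning trains a shared model on data that stay with the clients [2]. In its online version, the data arrive over time, the current model must serve predictions at every step, and performance is measured by regret [3], [4]. Models are large and clients are many, so uplink traffic is the main cost.

Kwon, Park and Hong [1] reduce this cost with OFedIQ, which combines client subsampling, periodic transmission and quantization. They write each of their regret bounds as $\sqrt{\alpha\|\mathbf w_\star\|^2K^2\sigma_{\rm diff}^2T}$, so that a method is summarized by one number $\alpha$. Minimizing this number over the parameters of OFedIQ, they conclude that periodic transmission is unnecessary.

That conclusion compares upper bounds within one family of methods. This paper studies the optimum over all protocols: what is the best $\alpha$ that a given number of bits can buy?

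### 1.1 Related Works

Without communication limits, the minimax constant of online linear optimization is $\alpha=1$ [5]. With such limits, the regret results known to us hold up to constant or logarithmic factors. They cover quantized gradient oracles [6], bit-limited networks [7] and intermittent communication [8]. Most recently, Yang, Li and Zhang [9] obtained regret of order $\sqrt{T/\delta}$ for $\delta$-contractive compressors. Their matching lower bound concerns one compressor, which randomly erases messages, rather than all codes of a given length. For offline quantized gradient descent, a sharp contraction factor is known [10].

Our analysis draws on the quadratic Gaussian CEO problem, in which agents describe noisy copies of a Gaussian source [11], [12]. Interaction among the agents is studied in [13], and tracking a Gauss–Markov source in [14]. Zhang *et al.* [15] model federated aggregation as a CEO problem with an unbiasedness constraint, assuming Gaussian gradients. In these works the source law is given. Here the gradients are arbitrary and can depend on earlier messages, and the protocol need not be unbiased or estimate gradients at all.

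We borrow several ideas. Our method uses random spherical codes [16], successive coding [17], [18], and repeated compression of a residual [19]. Lemma 2 is Oohama's inequality [11] in a form suited to transcripts. Our adversary repeatedly rescales an estimation error, as the Schalkwijk–Kailath encoder does [20].

### 1.2 Contributions

- We construct OFedSR (OFL with successive refinement), which attains an explicit constant $\alpha_K(\rho)$ for every number of clients $K$ and total rate $\rho$.
- We prove that this constant is exactly optimal for $K=1$ and as $K\to\infty$. To our knowledge, these are the first sharp regret constants under a bit budget. The main device is an adversary whose current gradient at each client is a sufficient statistic, so that memory does not help.
- For all $K$ and $\rho$, we determine the optimal $\alpha-1$ within a factor $10$. It decays exponentially in $\rho$ for fixed $K$, but only like $1/(2\rho)$ for large networks.

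### 1.3 Outline and Notations

Section 2 defines the problem and Section 3 the method. Section 4 states and proves the results, Section 5 evaluates the formulas, and Section 6 concludes.

**Notations:** A bar denotes an average over clients, as in $\bar{\mathbf g}=\frac1K\sum_k\mathbf g_k$. Information is measured in nats. We write $\mathcal G(\tau)$ for the law $\mathcal N(0,\tau I/D)$ on $\mathbb R^D$, and $\operatorname{mmse}(U\mid\Pi)=\mathbb E\|U-\mathbb E[U\mid\Pi]\|^2$.

## 2 Online Federated Learning (OFL)

### 2.1 Sequential Data Acquisition

The server and the clients hold independent private random seeds. At step $t=1,\dots,T$, the server announces $\mathbf w_t\in\mathbb R^D$. An adversary then gives each client $k$ a loss function $f_{k,t}$, and a finite exchange of messages follows.

The transcript so far determines who speaks next, or that the step is over. A client message is one bit, computed from the client's seed, the transcript and all its losses so far. A server message is any function of the server's seed and the transcript. As in [1], the downlink is free, so we let every party see the whole transcript.

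The adversary knows the protocol and sees the transcript of the past, but not the seeds.

**Communication costs:** A protocol has *rate* $\rho>0$ if, against every adversary, the expected total number of client bits is at most $\rho DT/\ln2$. The bits may be divided among clients and steps in any data-dependent way. This class contains OFedIQ, error feedback and event-triggered transmission. The cost ratio $\gamma$ of [1] corresponds to $\rho=32\gamma K\ln 2$.

### 2.2 Online Optimization

Let $\mathbf w_\star$ minimize $\sum_t\bar f_t$. The per-client regret and the heterogeneity measure of [1] are
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\bar f_t(\mathbf w_t)-\bar f_t(\mathbf w_\star)\big),\qquad \sigma_{\rm diff}^2=\frac1{KT}\sum_{k,t}\|\nabla f_{k,t}(\mathbf w_\star)\|^2 .$$
The regret in [1] equals $K\,\mathrm{Reg}_T$. Fix $\beta,R,\sigma>0$. An adversary is *admissible* if the following hold almost surely.

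**Assumption 1.** Every $f_{k,t}$ is convex and $\beta$-smooth.

**Assumption 2.** There is a minimizer $\mathbf w_\star$ with $\|\mathbf w_\star\|\le R$ and $\sigma_{\rm diff}\le\sigma$.

Let $\mathrm{Reg}^\star$ be the infimum over rate-$\rho$ protocols of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over admissible adversaries. The *rate–regret function* is
$$\alpha_K^\star(\rho)=\lim_{T\to\infty}\lim_{D\to\infty}\frac{(\mathrm{Reg}^\star)^2}{\sigma^2R^2T}.$$
The limits are read as upper limits in upper bounds and as lower limits in lower bounds.

**Definition 1.** For $\alpha>1$, let
$$\rho_K(\alpha)=\ln\frac{\alpha}{\alpha-1}+\frac{K+1}2\ln\Big(1+\frac1{K\alpha}\Big)+\frac{K-1}2\ln\Big(1+\frac1{K(\alpha-1)}\Big),$$
$$\rho_\infty(\alpha)=\ln\frac{\alpha}{\alpha-1}+\frac1{2\alpha}+\frac1{2(\alpha-1)} .$$
These functions decrease from $\infty$ to $0$. Their inverses are denoted by $\alpha_K(\rho)$ and $\alpha_\infty(\rho)$.

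Note that $\alpha_1(\rho)=\coth(\rho/2)$. The inequality $\ln(1+x)\le x$ gives $\rho_K\le\rho_\infty$, and hence $\alpha_K\le\alpha_\infty$. With $\alpha=\alpha_K(\rho)$ and $q=(\alpha-1)/(\alpha+1/K)\in(0,1)$, Definition 1 becomes
$$\alpha=\frac{1+q/K}{1-q},\qquad \rho=\ln\frac1q+\frac{K-1}2\ln\frac{K+1/q}{K+q}.\tag{1}$$

## 3 Methods

### 3.1 Vanilla Method: FedOGD

Write $\mathbf g_{k,t}=\nabla f_{k,t}(\mathbf w_t)$. FedOGD [1], [3] uses the update $\mathbf w_{t+1}=\mathbf w_t-\eta\bar{\mathbf g}_t$. We keep this update, start from $\mathbf w_1=0$, and replace $\bar{\mathbf g}_t$ by an unbiased estimate.

### 3.2 Communication-Efficient Method: OFedSR

Each step is split into $n$ short exchanges. Put $\kappa=1-e^{-2\rho/n}$.

**Quantization:** The server broadcasts $\lfloor e^{\rho D/n-\sqrt D}\rfloor$ fresh independent uniform unit vectors. A client holding $\mathbf v$ sends the index of the vector $\mathbf c$ that maximizes $\langle\mathbf c,\mathbf v\rangle$. It also sends an unbiased random rounding $r$ of $\min\{\|\mathbf v\|,D\}$ to an adjacent multiple of $1/D$. For large $D$, this takes at most $\rho D/(n\ln2)$ bits. The decoded vector is
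$$Q(\mathbf v)=\kappa r\,\mathbf c/\lambda_D,$$
where $\lambda_D$ is the expected largest inner product of a codeword with a fixed unit vector.

For a unit vector $\mathbf e$ and $0<x<1$, the cap $\{\mathbf c:\langle\mathbf c,\mathbf e\rangle\ge x\}$ has measure $(1-x^2)^{D/2}e^{o(D)}$. Hence $\lambda_D\to\sqrt\kappa$. By rotational symmetry, uniformly over $\mathbf v$ of bounded norm and for large $D$,
$$\mathbb EQ(\mathbf v)=\kappa\mathbf v,\qquad \mathbb E\|Q(\mathbf v)\|^2=\kappa\|\mathbf v\|^2+o(1),\qquad\|Q(\mathbf v)\|\le\|\mathbf v\|+1.\tag{2}$$

**Gains:** A message from one client also corrects the server's estimates of the other clients. For $K\ge2$ and $h\in[0,1]$, define a linear map $U_h:(P,N)\mapsto(P',N')$ by
$$\begin{aligned}P'&=P+\kappa\big[h^2(P+N)-2hP\big],\\ N'&=N+\tfrac{\kappa}{K-1}\big[(1-h)^2(P+N)-2(1-h)N\big].\end{aligned}\tag{3}$$
With $q$ from (1), start at $(P_0,N_0)=\big(1,\frac{(K-1)q}{K+q}\big)$ and set
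$$h_i=\frac{P_{i-1}}{P_{i-1}+N_{i-1}},\qquad(P_i,N_i)=U_{h_i}(P_{i-1},N_{i-1}).$$
Then $P_n=\prod_{i\le n}(1-\kappa h_i)$. For $K=1$, take $h_i=1$ and define $P_n$ by this product. None of these numbers depends on the data.

> **Algorithm 1: OFedSR, time step $t$**
>
> 1. Set the public estimates $\mathbf m_1,\dots,\mathbf m_K$ to zero.
> 2. For $i=1,\dots,n$:
>    - The server draws a client $k$ uniformly at random, and a fresh codebook.
>    - Client $k$ conveys $\mathbf z=Q(\mathbf g_{k,t}-\mathbf m_k)$.
>    - Add $\mathbf z$ to $\mathbf m_k$, and add $\frac{Kh_i-1}{K-1}\mathbf z$ to every other $\mathbf m_l$.
> 3. Set $\hat{\mathbf g}_t=\bar{\mathbf m}/(1-P_n)$ and $\mathbf w_{t+1}=\mathbf w_t-\eta\hat{\mathbf g}_t$.

## 4 Regret Analysis

### 4.1 Main Results

**Theorem 1.** For all $K$, $T$ and $\rho>0$, OFedSR with suitable $n$ and $\eta$ gives
$$\limsup_{D\to\infty}\mathrm{Reg}^\star\le\sigma R\sqrt{\alpha_K(\rho)T}+\tfrac12\alpha_K(\rho)\beta R^2 .$$
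In particular, $\alpha_K^\star(\rho)\le\alpha_K(\rho)$.

*Proof.* See Section 4.3.1. ∎

**Theorem 2.** For all $K$ and $\rho>0$,
$$\alpha_K^\star(\rho)\ge\max\big\{\coth(\rho/2),\ (1-K^{-1/2})^2\alpha_\infty(\rho)\big\}.$$

*Proof.* See Section 4.3.2. ∎

**Theorem 3.** For all $K$ and $\rho>0$, we have $\alpha_K^\star(\rho)-1\ge(\alpha_K(\rho)-1)/10$.

*Proof.* See Section 4.3.3. ∎

Theorems 1 and 2, together with $\alpha_K\le\alpha_\infty$, give the exact answer at both ends.

**Corollary 1.** For every $\rho>0$,
$$\alpha_1^\star(\rho)=\coth(\rho/2),\qquad \sup_K\alpha_K^\star(\rho)=\lim_{K\to\infty}\alpha_K^\star(\rho)=\alpha_\infty(\rho).$$

Theorem 1 covers streams fixed in advance, which are those analyzed in [1]. The lower bounds use the adversary's access to past messages. For deterministic protocols, averaging shows that they also hold for fixed streams. We make no such claim for randomized protocols.

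### 4.2 Consequences for Protocol Design

#### 4.2.1 Periodic transmission and memory

OFedSR uses the same number of bits at every step, and its clients then discard their data. By Corollary 1, for one client or a large network, no use of accumulated gradients, local steps, error feedback or adaptive scheduling can improve even the leading constant. For adaptive data, this extends the recommendation of [1] against periodic transmission to a statement about all protocols.

#### 4.2.2 The cost of many clients

As $\rho\to0$, we have $\alpha_K^\star(\rho)\sim2/\rho$ for every $K$, so only the total rate matters. At high rates the network size matters greatly. By (1) and Theorems 1–3, as $\rho\to\infty$,
$$\alpha_K^\star(\rho)-1=\Theta\big(e^{-2\rho/(K+1)}\big)\ \text{ for fixed }K,\qquad \sup_K\alpha^\star_K(\rho)-1\sim\frac1{2\rho}.$$

### 4.3 Proof of Main Theorems

We begin with three lemmas. The first describes one step of Algorithm 1.

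**Lemma 1.** Let $\alpha'>\alpha=\alpha_K(\rho)$, and let $n$ be large enough. For large $D$, uniformly over inputs $\mathbf g_1,\dots,\mathbf g_K$ of bounded norm, $\mathbb E\hat{\mathbf g}=\bar{\mathbf g}$ and
$$(1+q)\,\mathbb E\|\hat{\mathbf g}\|^2+(1+1/q)\,\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2\le\frac{\alpha'}K\sum_k\|\mathbf g_k\|^2+o(1).\tag{4}$$

*Proof.* Let $\mathbf v_k=\mathbf g_k-\mathbf m_k$. Exchange $i$ replaces $\bar{\mathbf v}$ by $\bar{\mathbf v}-h_i\mathbf z$, and the conditional mean of $\mathbf z$ is $\kappa\bar{\mathbf v}$. Thus the final $\bar{\mathbf v}$ has mean $P_n\bar{\mathbf g}$, which proves unbiasedness.

Suppose $K\ge2$. Track the two quantities $\mathbb E\|\bar{\mathbf v}\|^2$ and $\frac1K\sum_k\mathbb E\|\mathbf v_k-\bar{\mathbf v}\|^2$, and call their initial values $P$ and $N$. Up to a shift common to all clients, exchange $i$ subtracts $\frac{K(1-h_i)}{K-1}\mathbf z$ from the selected client's residual. Expanding the squares with (2) shows that the pair evolves by $U_{h_i}$, up to $o(1)$. So the final value of $\mathbb E\|\bar{\mathbf v}\|^2$ is $a_nP+b_nN+o(1)$, where $a_n,b_n$ do not depend on the data.

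We next find the limits of $a_n$ and $b_n$. Both coordinates in (3) are minimized by $h=P/(P+N)$. Let $F_n(x)$ be the first coordinate after $n$ such greedy updates from $(1,x)$. Each $U_h$ has nonnegative coefficients, so induction gives
$$F_n(x)\le a_n+b_nx\quad(x>0),\qquad\text{with equality at }x=N_0.\tag{5}$$

Since $n\kappa\to2\rho$, the greedy updates are a convergent Euler scheme on $[0,2\rho]$ for
$$\dot P=-\frac{P^2}{P+N},\qquad\dot N=-\frac{N^2}{(K-1)(P+N)}.$$
Along this flow, $(K-1)/N-1/P$ is constant and $-\ln P-(K-1)\ln N$ has derivative $1$. Therefore $F_n(x)\to F(x)$, where
$$\ln\frac1F+(K-1)\ln\Big(1+\frac{x(1/F-1)}{K-1}\Big)=2\rho.$$
By (1), $F(N_0)=q^2$, so $P_n\to q^2$. Implicit differentiation gives $F'(N_0)=q(1-q)(1+q/K)$. Taking difference quotients on both sides of $N_0$ in (5), we obtain
$$b_n\to b=q(1-q)^2\alpha,\qquad a_n\to a=q^2-N_0b=q^4+q^2(1-q)(q+1/K).$$
For $K=1$ we have $N=0$ and $a_n=(1-\kappa)^n\to q^2$, so the same formulas apply.

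Finally,
$$\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2=\frac{(a_n-P_n^2)P+b_nN}{(1-P_n)^2}+o(1).$$
The left side of (4) equals $(1+q)P+\frac{(1+q)^2}{q}\mathbb E\|\hat{\mathbf g}-\bar{\mathbf g}\|^2$. Up to $o(1)$, it is a linear form in $(P,N)$ whose coefficients converge, as $n\to\infty$, to those of
$$(1+q)P+\frac{(a-q^4)P+bN}{q(1-q)^2}=\alpha(P+N).$$
Since $P+N=\frac1K\sum_k\|\mathbf g_k\|^2$, the lemma follows. ∎

The lower bounds use three standard facts.

- **(F1)** Suppose the parties hold independent inputs, and each message is a function of its sender's input and the earlier transcript. Then the inputs remain independent given the transcript, because each message constrains only one input.
- **(F2)** The messages of one step carry at most $\ln2$ times the expected number of client bits in information about the adversary's variables. This holds conditionally on the earlier transcript and on any of those variables. It follows from the chain rule, since server messages contribute nothing by (F1).
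- **(F3)** If $U$ is a centered isotropic Gaussian vector in $\mathbb R^M$, then $I(U;\Pi)\ge\frac M2\ln\big(\mathbb E\|U\|^2/\operatorname{mmse}(U\mid\Pi)\big)$.

**Lemma 2.** Let $X\sim\mathcal G(1)$ and $Z_1,\dots,Z_K\sim\mathcal G(\tau)$ be independent, with $\tau>0$. Put $Y_k=X+Z_k$ and $\varepsilon=\tau/K$. Suppose that $\Pi$ is independent of $X$ given $Y=(Y_k)_k$, and that the $Z_k$ are independent given $(X,\Pi)$. Define
$$\hat X=\mathbb E[X\mid\Pi],\qquad m=\operatorname{mmse}(X\mid\Pi),\qquad d=\frac{\operatorname{mmse}(\bar Y\mid\Pi)}{1+\varepsilon}.$$
Then
$$\bar Y-\mathbb E[\bar Y\mid\Pi]=(1+\varepsilon)(X-\hat X)+(\bar Z-\varepsilon X),\qquad(1+\varepsilon)m=d+\varepsilon,\tag{6}$$
$$\frac1DI(Z;\Pi\mid X)\ge\frac K2\ln\frac md\ge\frac\tau2\Big(\frac1m-1\Big).\tag{7}$$

*Proof.* The Gaussian vector $W=\tau^{-1}\sum_kZ_k-X$ is uncorrelated with every $Y_k$. It is therefore independent of $Y$, and by the first hypothesis it is independent of $(Y,\Pi)$. The first identity in (6) follows from $\bar Y=(1+\varepsilon)X+\varepsilon W$. The second follows by moving $\varepsilon W$ to the left and taking second moments, using $\mathbb E\|W\|^2=1+1/\varepsilon$.

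Let $\zeta_k=\mathbb E[Z_k\mid X,\Pi]$. These vectors are orthogonal in $L^2$ to $X$, and to each other by the second hypothesis. By Cauchy–Schwarz,
$$1=\big(\mathbb E\langle\hat X-X,W\rangle\big)^2\le m\,\mathbb E\big\|\mathbb E[W\mid X,\Pi]\big\|^2=m\Big(1+\tau^{-2}\sum_k\mathbb E\|\zeta_k\|^2\Big).$$
Hence $\operatorname{mmse}(Z\mid X,\Pi)/(K\tau)\le1-\varepsilon(1/m-1)=d/m$. Now apply (F3) and $-\ln(1-x)\ge x$. ∎

The last lemma turns second-moment calculations into admissible adversaries. For the lower bounds, rescale the losses so that $\sigma=1$. We use losses of the form
$$f_{k,t}(\mathbf w)=\langle\mathbf g_{k,t},\mathbf w\rangle+\phi(\mathbf w),\qquad\phi(\mathbf w)=\tfrac\beta2(\|\mathbf w\|-R)_+^2,$$
where $\mathbf g_{k,t}$ now denotes the linear coefficient.

Let $H$ consist of the transcript and all of the adversary's variables at the start of a step. An *episode* is a strategy for the next $\ell$ steps, with $1\le\ell\le n$ determined by $H$, that satisfies the following conditionally on $H$:

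- **(E1)** $\bar{\mathbf g}_t$ has mean zero given the transcript up to and including $\mathbf w_t$.
- **(E2)** $\frac1K\sum_k\mathbb E\|\mathbf g_{k,t}\|^2\le1$.
- **(E3)** $\mathbb E\|\mathbf g_{k,t}\|^{16}\le C$ and $\operatorname{Cov}(\bar{\mathbf g}_t)\preceq CI/D$, where $C$ does not depend on $H$, $D$, $T$ or the protocol.

The *value* of an episode is $V=\mathbb E\big[\|\sum_t\bar{\mathbf g}_t\|^2\mid H\big]$, where the sum runs over the episode.

**Lemma 3.** Fix $\delta\in(0,1/3)$ and $T\ge n/\delta$. Run episodes consecutively until at least $(1-3\delta)T$ steps are used, and let $V_1,V_2,\dots$ be their values. Then some admissible adversary forces
$$\mathbb E\,\mathrm{Reg}_T\ge R\,\mathbb E\Big(\sum_jV_j\Big)^{1/2}-O\big(T^{1/4}+T^{1/2}D^{-1/4}\big).$$
The implied constant does not depend on $D$, $T$ or the protocol.

*Proof.* Let $S_j$ be the sum of $\bar{\mathbf g}_t$ over episode $j$, and let $S=\sum_jS_j$. Then
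$$\|S\|^2-\sum_jV_j=\sum_j\big(\|S_j\|^2-V_j\big)+2\sum_j\Big\langle S_j,\sum_{i<j}S_i\Big\rangle.$$
By (E1) and (E3), the two sums on the right are martingales with second moments $O(T)$ and $O(T^2/D)$. Since $|\sqrt x-\sqrt y|\le\sqrt{|x-y|}$,
$$\mathbb E\|S\|\ge\mathbb E\Big(\sum_jV_j\Big)^{1/2}-O\big(T^{1/4}+T^{1/2}D^{-1/4}\big).\tag{8}$$

*The adversary.* Follow this run, but abort just before any step that would make
$$\frac1K\sum_{k}\sum_{s\le t}\|\mathbf g_{k,s}\|^2>(1-\delta)T\qquad\text{or}\qquad\Big\|\sum_{s\le t}\bar{\mathbf g}_s\Big\|>\delta T.$$
Burkholder's inequality says that a Hilbert-space martingale with $T$ increments of bounded eighth moment has a maximum with eighth moment $O(T^4)$. Apply it to the $S_j$ and to the centered sums of squared norms of the episodes. The episodes use at most $(1-2\delta)T$ steps, and $\mathbb E\max_t\|\bar{\mathbf g}_t\|^8=O(T)$. So (E2) and Markov's inequality give $\mathbb P(\text{abort})=O(T^{-4})$.

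After the last episode or the abort, $T'\ge\delta T$ steps remain. Let $S'$ be the sum of the vectors $\bar{\mathbf g}_t$ actually used, and put $\mathbf u=-RS'/\|S'\|$, with $\mathbf u=0$ if $S'=0$. In each remaining step, give every client the loss
$$\tfrac\beta2\|\mathbf w-\mathbf u\|^2-\langle S',\mathbf w-\mathbf u\rangle/T'.$$
The total gradient at $\mathbf u$ vanishes, so $\mathbf w_\star=\mathbf u$. Also $T\sigma_{\rm diff}^2\le(1-\delta)T+\|S'\|^2/T'\le T$. Hence this adversary is admissible.

*Its regret.* The final steps contribute at least $-\|S'\|^2/(2\beta T')$, whose mean is $-O(1)$. In the earlier steps, the comparator contributes $R\|S'\|$, whose mean is at least $R\,\mathbb E\|S\|-O(1)$.

It remains to bound the learner's loss in the earlier steps. Work in the run without aborts. Let $\mathcal F$ consist of the current episode's $H$ and the transcript through $\mathbf w_t$. Let $A$ be the event that the abort rule is not triggered through step $t$. Put $\pi=\mathbb P(A\mid\mathcal F)$ and $\mathbf b=\mathbb E[\bar{\mathbf g}_t1_A\mid\mathcal F]$. With $0/0=0$, the conditional loss is
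$$\langle\mathbf b,\mathbf w_t\rangle+\pi\phi(\mathbf w_t)\ge-R\|\mathbf b\|-\frac{\|\mathbf b\|^2}{2\beta\pi}.$$
By (E1), $\mathbf b$ is the conditional covariance of $\bar{\mathbf g}_t$ and $1_A$. Thus $\|\mathbf b\|^2\le\pi(1-\pi)\mathbb E[\|\bar{\mathbf g}_t\|^2\mid\mathcal F]$. Cauchy–Schwarz and the abort probability give $\mathbb E[\|\mathbf b\|^2/\pi]=O(T^{-2})$. The learner's total expected loss in these steps is therefore at least $-O(1)$, and (8) completes the proof. ∎

#### 4.3.1 Proof of Theorem 1

Fix $\alpha'>\alpha_K(\rho)$, take $n$ from Lemma 1, and set
$$\lambda=\frac{\sigma}{R}\sqrt{T/\alpha'},\qquad\eta=\frac{1+q}{\alpha'(\lambda+\beta)}.$$
Admissibility gives $\|\mathbf g_{k,t}\|\le\sigma\sqrt{KT}+\beta(R+\|\mathbf w_t\|)$. By (2) and induction, all vectors in the run are bounded independently of $D$. So Lemma 1 applies at every step, conditionally on the past and on the current losses.

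Write $\boldsymbol\xi_t=\hat{\mathbf g}_t-\bar{\mathbf g}_t$. The usual telescoping bound for gradient descent, applied to $\hat{\mathbf g}_t$, gives
$$\sum_t\langle\bar{\mathbf g}_t,\mathbf w_t-\mathbf w_\star\rangle\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\|\hat{\mathbf g}_t\|^2-\sum_t\langle\boldsymbol\xi_t,\mathbf w_t\rangle+\Big\langle\sum_t\boldsymbol\xi_t,\mathbf w_\star\Big\rangle.$$
The third term has mean zero. The last need not, because $\mathbf w_\star$ can depend on the quantization errors. We bound it by $\frac{qR^2}{2\eta}+\frac\eta{2q}\|\sum_t\boldsymbol\xi_t\|^2$. The $\boldsymbol\xi_t$ are martingale differences, so (4) yields
$$\mathbb E\sum_t\langle\bar{\mathbf g}_t,\mathbf w_t-\mathbf w_\star\rangle\le\frac{\alpha'(\lambda+\beta)R^2}2+\frac{\sum_{k,t}\mathbb E\|\mathbf g_{k,t}\|^2}{2K(\lambda+\beta)}+o(1).\tag{9}$$

As in [1], we pass to the gradients $\mathbf g^\star_{k,t}=\nabla f_{k,t}(\mathbf w_\star)$ through the inequality [21, Theorem 2.1.5]
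$$f_{k,t}(\mathbf w_t)-f_{k,t}(\mathbf w_\star)\le\langle\mathbf g_{k,t},\mathbf w_t-\mathbf w_\star\rangle-\frac{\|\mathbf g_{k,t}-\mathbf g_{k,t}^\star\|^2}{2\beta}.$$
Combining this with (9) and $\frac{\|\mathbf g\|^2}{\lambda+\beta}\le\frac{\|\mathbf g^\star\|^2}\lambda+\frac{\|\mathbf g-\mathbf g^\star\|^2}\beta$ gives
$$\mathbb E\,\mathrm{Reg}_T\le\frac{\alpha'(\lambda+\beta)R^2}2+\frac{T\sigma^2}{2\lambda}+o(1)=\sigma R\sqrt{\alpha'T}+\frac{\alpha'\beta R^2}2+o(1).$$
Let $D\to\infty$, and then $\alpha'\downarrow\alpha_K(\rho)$. ∎

#### 4.3.2 Proof of Theorem 2

Fix a rate-$\rho$ protocol, an integer $n\ge2$ and a number $\nu\in[0,1]$. Define
$$c(\theta)=\theta+\frac\nu2\big(e^{2\theta}-1\big).$$

**(a) The episode.** Condition on $H$. By (F1), the seeds are still independent. Number the steps of the episode from $1$, and let $\Pi_t$ be the transcript through the announcement of $\mathbf w_{t+1}$.

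Draw $X\sim\mathcal G(1)$ and define recursively
$$\hat X_t=\mathbb E[X\mid\Pi_t],\qquad m_t=\operatorname{mmse}(X\mid\Pi_t),\qquad\tau_t=\nu m_{t-1},\qquad m_0=1.$$
Given $H$, the $m_t$ are deterministic and nonincreasing. They are positive by (F2) and (F3).

Independently for each client, draw $Z_{k,1}\sim\mathcal G(\tau_1)$, and then set
$$Z_{k,t+1}=\frac{\tau_{t+1}}{\tau_t}Z_{k,t}+\text{a fresh }\mathcal G\Big(\tau_{t+1}-\frac{\tau_{t+1}^2}{\tau_t}\Big)\text{ vector}.\tag{10}$$
If $\nu=0$, take all $Z_{k,t}=0$ and omit the terms involving them below. With $Y_{k,t}=X+Z_{k,t}$, play
$$\mathbf g_{k,t}=\frac{Y_{k,t}-\mathbb E[\bar Y_t\mid\Pi_{t-1}]}{\sqrt{(1+\nu)m_{t-1}}}.$$
End the episode at the first step $\ell$ with $\ell=n$ or $m_\ell<e^{-2n}$. Put $\theta_t=\frac12\ln(m_{t-1}/m_t)\ge0$.

Recursion (10) samples a Brownian motion at decreasing times. For $s<t$, the differences $Z_{k,s}-Z_{k,t}$ are therefore independent of $(X,Z_t)$. So both $\Pi_{t-1}$ and $\Pi_t$ are independent of $X$ given $Y_t$.

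Given $X$, client $k$'s losses depend only on its own noise path and the transcript. By (F1), the noise paths remain independent given $X$ and either transcript. Thus Lemma 2 applies to $Y_t$ with $\Pi_{t-1}$ or $\Pi_t$, and with $\varepsilon_t=\tau_t/K$.

Property (E1) holds by construction. By (6), $d\le m$, so
$$\frac1K\sum_k\mathbb E\big\|Y_{k,t}-\mathbb E[\bar Y_t\mid\Pi_{t-1}]\big\|^2\le(1+\varepsilon_t)m_{t-1}+\tau_t(1-1/K)\le(1+\nu)m_{t-1}.$$
This is (E2). Property (E3) follows from $m_{t-1}\ge e^{-2n}$, because subtracting a conditional mean reduces covariance and at most doubles $L^p$ norms.

**(b) Its value.** By (6), $\sqrt{1+\nu}\sum_t\bar{\mathbf g}_t=A+B$, where
$$A=\sum_t\frac{(1+\varepsilon_t)(X-\hat X_{t-1})}{\sqrt{m_{t-1}}},\qquad B=\sum_t\frac{\bar Z_t-\varepsilon_tX}{\sqrt{m_{t-1}}}.$$
For $s\le t$,
$$\mathbb E\langle X-\hat X_{s-1},X-\hat X_{t-1}\rangle=m_{t-1},\qquad\mathbb E\langle\bar Z_s-\varepsilon_sX,\bar Z_t-\varepsilon_tX\rangle=\frac\nu K(1+\varepsilon_s)m_{t-1}.$$
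Comparing term by term gives $\mathbb E\|B\|^2\le\frac\nu K\mathbb E\|A\|^2$. The triangle inequality in $L^2$ then yields
$$V\ge\chi\Big(\ell+2\sum_{1\le s<t\le\ell}e^{-(\theta_s+\dots+\theta_{t-1})}\Big),\qquad\chi=\frac{(1-\sqrt{\nu/K})^2}{1+\nu}.\tag{11}$$

**(c) Its communication cost.** Let $\varrho_t$ be $\ln2/D$ times the expected number of client bits in step $t$, given $H$. Let $r_t=I(Z_t;\Pi_t\mid X)/D$.

We use the Gaussian logarithmic Sobolev inequality in its entropy-decay form [22]: the channel $z\mapsto az+\sqrt{1-a^2}\,G$, with $G$ standard Gaussian, multiplies relative entropy to the standard Gaussian by at most $a^2$. After normalization, (10) is this channel with $a^2=\tau_{t+1}/\tau_t$. Applying it to the law of $Z_t$ given $(X,\Pi_t)$ gives
$$\frac1DI(Z_{t+1};\Pi_t\mid X)\le\frac{\tau_{t+1}}{\tau_t}r_t.$$

By (F2) and the chain rule,
$$D\varrho_t\ge I(X,Z_t;\Pi_t\mid\Pi_{t-1})=I(X;\Pi_t)-I(X;\Pi_{t-1})+Dr_t-I(Z_t;\Pi_{t-1}\mid X).$$
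Sum over $t$, set $\tau_{\ell+1}=\nu m_\ell$, and apply (F3) and (7):
$$\begin{aligned}\sum_{t\le\ell}\varrho_t&\ge\frac12\ln\frac1{m_\ell}+\sum_{t\le\ell}\Big(1-\frac{\tau_{t+1}}{\tau_t}\Big)r_t\\&\ge\sum_{t\le\ell}\theta_t+\frac\nu2\sum_{t\le\ell}(m_{t-1}-m_t)\Big(\frac1{m_t}-1\Big)\ \ge\ \sum_{t\le\ell}c(\theta_t)-1.\end{aligned}\tag{12}$$

**(d) Averaging.** Run the episodes as in Lemma 3, and index the $\theta_t$ by global time. Set $\theta_t=0$ after the last episode, and let $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

Each episode has length $n$ or satisfies $\sum\theta_t>n$. So the number of episodes is $J\le T(1+\hat\theta)/n$. The function $c$ is convex and increasing, with $c(\theta)\ge\theta$. Hence (12), the rate constraint and Jensen's inequality give
$$\mathbb E\hat\theta\le\theta^{(n)}:=c^{-1}\Big(\frac{n\rho+1}{n-1}\Big).$$

For a lag $h\ge0$, all but at most $hJ+3\delta T$ of the times $t\le T$ lie in the same episode as $t+h$. Also, by convexity,
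$$\frac1T\sum_{t\le T}e^{-(\theta_t+\dots+\theta_{t+h-1})}\ge e^{-h\hat\theta}.$$
Thus, for each fixed $M$, (11) implies
$$\frac1{\chi T}\sum_jV_j\ge\sum_{|h|\le M}e^{-|h|\hat\theta}-(2M+1)\Big(\frac{M(1+\hat\theta)}n+3\delta\Big).$$
A sum of exponentials is log-convex, so its square root is convex. Taking square roots and expectations gives
$$\mathbb E\Big(\frac{\sum_jV_j}{\chi T}\Big)^{1/2}\ge\Big(\sum_{|h|\le M}e^{-|h|\theta^{(n)}}\Big)^{1/2}-\Big[(2M+1)\Big(\frac{M(1+\theta^{(n)})}n+3\delta\Big)\Big]^{1/2}.$$

This bound is uniform over protocols. Apply Lemma 3, and let $D\to\infty$ and then $T\to\infty$. Next let $n\to\infty$ and $\delta\to0$, and finally $M\to\infty$. Since $\sum_{h\in\mathbb Z}e^{-|h|\theta}=\coth(\theta/2)$,
$$\alpha_K^\star(\rho)\ge\frac{(1-\sqrt{\nu/K})^2}{1+\nu}\coth\frac\theta2,\qquad\text{where }c(\theta)=\rho.$$

The choice $\nu=0$ gives the first bound. For the second, take $\nu=1-1/\alpha_\infty(\rho)$. Definition 1 shows that $\theta=\ln(1/\nu)$. Therefore $\coth(\theta/2)/(1+\nu)=1/(1-\nu)=\alpha_\infty(\rho)$. ∎

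#### 4.3.3 Proof of Theorem 3

Take $q$ from (1), and use episodes of exactly $n$ steps. Condition on $H$ as before. At each step $t$, draw fresh independent vectors $X,G\sim\mathcal G(1)$ and $Z_k\sim\mathcal G(q)$. Play $\mathbf g_{k,t}=\mathbf a_{k,t}/\sqrt{2+q}$, where
$$\mathbf a_{k,t}=\frac{X+Z_k}{\sqrt{1+q/K}}+\frac{\mathbf e_{t-1}+G/n}{\sqrt{\mu_{t-1}+n^{-2}}}.$$
Here $A_t=\sum_{s\le t}\bar{\mathbf a}_s$, $\ \mathbf e_t=A_t-\mathbb E[A_t\mid\Pi_t]$ and $\mu_t=\mathbb E\|\mathbf e_t\|^2$.

Properties (E1) and (E2) are immediate. Property (E3) follows by induction over the $n$ steps, because the multiplier of $\mathbf e_{t-1}$ is at most $n$.

Apply Lemma 2 with $\tau=q$, letting $\Pi$ consist of $\Pi_t$, $G$ and all of the adversary's earlier variables. Its hypotheses hold by construction and (F1). Write the resulting $d$ as $e^{-2\theta_t}$.

More conditioning can only reduce an mmse, so $\mu_t\ge e^{-2\theta_t}$. By (F2), (F3), (6) and (7),
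$$\varrho_t\ge\frac12\ln\frac1m+\frac K2\ln\frac md=c_K(\theta_t),\qquad c_K(\theta):=\theta+\frac{K-1}2\ln\frac{K+qe^{2\theta}}{K+q}.$$
The function $c_K$ is convex and increasing, $c_K(0)=0$, and $c_K(\ln(1/q))=\rho$ by (1). With $\hat\theta$ defined as before, it follows that $\mathbb E\hat\theta\le\ln(1/q)$.

Next, $\mathbb E\|\bar{\mathbf a}_t\|^2=2$ and
$$\mathbb E\langle A_t,\bar{\mathbf a}_{t+1}\rangle=\frac{\mu_t}{\sqrt{\mu_t+n^{-2}}}\ge\sqrt{\mu_t}-\frac1n.$$
Hence $(2+q)V\ge2\sum_{t\le n}(1+e^{-\theta_t})-4$. Summing over episodes and using convexity gives
$$\frac{2+q}T\sum_jV_j\ge2(1+e^{-\hat\theta})-12\delta-\frac4n.$$
The function $\sqrt{1+e^{-\theta}}$ is convex and decreasing. Lemma 3 and the same limits as before therefore yield
$$\alpha_K^\star(\rho)-1\ge\frac{2(1+q)}{2+q}-1=\frac q{2+q}.$$

By (1), $\alpha_K(\rho)-1\le2q/(1-q)$. This proves the theorem when $q\le1/2$.

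For $q>1/2$, put $x=1/q-1\in(0,1)$, so that $\alpha_K(\rho)-1\le2/x$. By (1), $\rho\le\ln(1+x)+x$. Thus $e^\rho-1\le(1+x)e^x-1\le5x$. Theorem 2 now gives
$$\alpha_K^\star(\rho)-1\ge\frac2{e^\rho-1}\ge\frac2{5x},$$
which completes the proof. ∎

## 5 Numerical Values

Table 1 evaluates Definition 1. Its first and last columns of rates are exact minima. The middle column is achievable.

**Table 1. Total uplink bits per coordinate per time step for a target constant.**

| $\alpha$ | $K=1$ | $K=10$ | $K\to\infty$ |
|---|---|---|---|
| 4.536 | 0.65 | 0.71 | 0.72 |
| 2 | 1.58 | 2.01 | 2.08 |
| 1.1 | 4.39 | 8.65 | 11.33 |
| 1.01 | 7.65 | 22.97 | 79.51 |

For comparison, [1] reports the guarantee $\alpha=4.536$ for its optimized OFedIQ at $3.2$ bits per coordinate *per client*. It reports $\alpha=2$ for FedOGD at $32$ bits per coordinate per client. In the limit, the latter guarantee needs about $2.08$ bits per coordinate for the *whole network*, whatever its size. This is a comparison of guarantees; we report no experiments.

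## 6 Conclusion

We determined the optimal regret constant of OFL on adaptive data at every uplink rate, exactly for one client and for large networks. The optimal protocol is online gradient descent with an unbiased aggregator whose clients keep no state between steps.

For $1<K<\infty$, our bounds determine $\alpha_K^\star-1$ within a factor $10$, and we do not know whether $\alpha_K^\star=\alpha_K$. OFedSR uses exponentially large codebooks and several exchanges per step. Whether the same constants can be reached efficiently, with one simultaneous upload per step, is also open.
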